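# An Approximation Scheme for Information Freshness in Geometric Multi-AP WLANs with an Arbitrarily Small Rate Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely an efficient scheduler can approach the minimum weighted Age of Information (AoI) in a wireless local area network (WLAN) whose access points (APs) interact through SINR-dependent transmission times. Earlier guarantees lose a factor of at least two, and they need either exponential computation or an unproved submodularity assumption. We assume that the APs have a minimum spacing, that interference decays with an exponent larger than the dimension, and that link SNRs and success probabilities are bounded below. The number of APs, the number of nodes per AP and the weights are arbitrary.

For fixed physical constants and any fixed $\varepsilon,\gamma>0$, we compute a policy for $N$ nodes in $O(N\log N)$ operations. Its AoI is at most $1+\varepsilon$ times that of the best centralized adaptive policy whose updates are $1+\gamma$ times larger. This holds both for synchronized frames of action-dependent length and for asynchronous non-preemptive transmissions. The asynchronous policy needs feedback only within clusters of bounded size. The frame policy also needs the feedback of a bounded number of APs to be broadcast.

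Without the margin $\gamma$, the ratio is $(1+\varepsilon)(1+2/h)$ when every update takes at least $h$ slots. For frames this order is optimal: a ratio of $1+c_0/h$, for an absolute constant $c_0>0$, is NP-hard even with four APs. The constant hidden in our running time is very large.

## I. Introduction

Factories, warehouses and offices are covered by many WiFi APs that share a few channels. Monitoring and control traffic in these networks is judged by its AoI, which records how old the newest delivered update is. Concurrent transmissions at nearby APs slow each other down. A scheduling decision therefore fixes both who is served and how long the service takes.

Rajagopalan, Ni and Tripathi [1] formulated this problem and showed by simulation that coordinating the APs can halve the AoI. Their work leaves three questions. How close to optimal can an efficient policy come? Can anything be proved for asynchronous transmissions, which they replace by synchronized frames for tractability? Must a controller observe the whole network, or do small groups of APs suffice, as they suggest? This paper answers these questions for SINR networks with separated APs, decaying interference and links of bounded-below quality (Assumption 1).

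**Related Work:** For a single AP, constant-factor policies are known for unit updates [2] and mixed update sizes [3], and index heuristics are known for non-preemptive service [4]. Under general binary interference with unit slots, the best stationary randomized policy is within a factor of two [5]. Minimizing age for a finite batch of packets under interference is NP-hard [6].

The closest work is [1], which allows arbitrary transmission times. Its stationary policy has a guaranteed ratio above two and comes from a convex program of exponential size. Its polynomial-time Max-Weight policy has a larger ratio and assumes that the drift is submodular.

Kenyon, Schabanel and Young [7] gave an approximation scheme for data broadcast. That problem corresponds to reliable unit-length updates on a constant number of non-interfering channels. We adapt four of their ideas: separating frequent from infrequent items by a gap, inserting pauses, sampling blocks of an optimal schedule, and round robin within groups. We also use grid shifting [8], a form of the spatial partitioning applied to wireless throughput in [9]. These tools do not handle a frame length that is common to all APs and reacts to all their feedback. Our treatment of it uses concentration, as does the asymptotic theory of weakly coupled decision processes (e.g., [10]), but our components may have arbitrarily different weights.

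Our **key contributions**, all under Assumption 1, are the following.

- **Approximation Scheme:** With any fixed rate margin, ratio $1+\varepsilon$ is achievable in near-linear time, for frames and for asynchronous non-preemptive transmissions (Theorem 1). Channels may be unreliable. To our knowledge, this is the first such scheme for long-run AoI under SINR interference.
- **Local Feedback:** The asynchronous policy runs on independent clusters whose size does not grow with the network. With frames, a bounded number of APs can set the frame length for everyone.
- **Fundamental Limits:** Without a margin, the best polynomial-time ratio for frames is $1+\Theta(1/h)$ unless P = NP, where $h$ is the shortest transmission time in slots (Theorems 2 and 3).
- **Crowded Cells:** If no node dominates its cell, the throughput lower bound is tight up to a factor $(1+\varepsilon)(1+1/h)$ (Corollary 1).

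Section II gives the model and Section III a lower bound. Section IV constructs the policy. Section V treats the problem without a margin.

## II. System Model

### A. Transmission Times

There are $N$ nodes and $K$ APs, the latter at points $y_1,\dots,y_K\in\mathbb R^d$. Node $i$ sends updates to AP $k(i)$, and $\mathcal N_k\ne\emptyset$ is the set of nodes of AP $k$. Let $g_{ik}\ge0$ be the power that AP $k$ receives from node $i$, divided by the noise power.

In each slot $t=0,1,\dots$, the active set $S(t)$ contains at most one node per AP. Under active set $S$, node $i\in S$ sends the fraction

$$
r_i(S)=\lambda\log_2\Big(1+\frac{g_{i,k(i)}}{1+\sum_{j\in S\setminus\{i\}}g_{j,k(i)}}\Big)\tag{1}
$$

of an update per slot. Here $\lambda$ is bandwidth times slot length divided by update size. Put $\tau_i(S)=\lceil1/r_i(S)\rceil$ and $\tau_{\min}=\min_i\tau_i(\{i\})$.

A completed transmission of node $i$ is delivered with probability $p_i$, independently of all earlier or simultaneous events. The outcome, which we call its ACK, is known before the next slot.

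**Assumption 1.** The positive constants $d$, $\alpha>d$, $\lambda$, $g_0$, $G$ and $p_0$ are fixed. Distinct APs are at distance at least 1. Every node satisfies

$$
p_i\ge p_0,\qquad g_{i,k(i)}\ge g_0,\qquad g_{ik}\le G\,\|y_k-y_{k(i)}\|^{-\alpha}\quad(k\ne k(i)).
$$

The path-loss model of [1] satisfies this when the APs have a minimum spacing, the cells have bounded radius and $\alpha>d$. Indeed, a node attached to its nearest AP is at distance at least $\|y_k-y_{k(i)}\|/2$ from any other AP $k$. Within these bounds the gains are arbitrary, so walls and partial spectral overlap are covered. All constants below may depend on those in Assumption 1.

By packing, $O(\rho^d)$ APs lie within distance $\rho\ge1$ of a given AP. The nodes of all farther APs cause total interference $O(\rho^{d-\alpha})$ there. Total interference is therefore bounded, and there is a constant integer $D\ge2$ such that

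$$
r_i(S)\ge 2/D\quad\text{for all }S\text{ and }i\in S.\tag{2}
$$

### B. Age of Information

In a *transmission*, a node generates a fresh update and is active during an interval $I$ of slots. The transmission is *valid* if $\sum_{t\in I}r_i(S(t))\ge1$. In every slot, a policy chooses the active nodes and the transmissions that end with that slot. It may use all past ACKs and its own randomness. All its transmissions must be valid, so service is non-preemptive. We consider two models.

- In the **asynchronous model** there is no further constraint.
- In the **frame model**, time is cut into frames. At the start of a frame the policy chooses its length and a set $S$, possibly empty, that transmits throughout it. Validity means that the length is at least $\Delta(S)=\max_{i\in S}\tau_i(S)$.

Allowing transmissions that are longer than necessary does not change the optimum. The surplus can be replaced by silence, which only reduces interference and age. Thus the frame model with $p_i=1$ is the SINR model of [1], with an empty frame read as idle time. For the same reason, (2) lets us assume that transmissions and frames last at most $D$ slots.

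The age of node $i$ at time $t$ is $A_i(t)=t-s$, where $s$ is the first slot of its latest delivered transmission that ended before slot $t$. We take $s=0$ if there is none.

The two models can have very different optima. Take two reliable, non-interfering links, one with $\tau=1$ and weight $m$, the other with $\tau=m$ and weight 1. Asynchronously, the weighted age is at most $2.5m$. If the slow link's frames fill a fraction $z$ of the time, the weighted age with frames is at least $zm^2/2+m/(2z)\ge m^{3/2}$.

### C. Optimization Problem

Given weights $w_i>0$, define in either model

$$
J^\pi=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_{i=1}^N w_i\,\mathbb E[A_i(t)],\qquad J^*=\inf_\pi J^\pi .
$$

For $\gamma\in(0,1]$, a policy has *margin* $\gamma$ if every transmission satisfies $\sum_{t\in I}r_i(S(t))\ge1+\gamma$. Let $J^*_\gamma\ge J^*$ be the optimum over such policies. It is the optimal AoI for updates that are $1+\gamma$ times larger. By (2), $D$ slots still suffice for every transmission.

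We count arithmetic operations, including roots, logarithms and rounding, at unit cost.

## III. Lower Bound

Fix $\varepsilon\in(0,1/4]$. Let $\hat p_i$ be $p_i$ rounded down to an integer power of $1+\varepsilon$. Let $v_i$ be $\sqrt{w_i/\hat p_i}$ rounded up to such a power. Then

$$
w_i\le\hat p_iv_i^2,\qquad v_i^2\le(1+\varepsilon)^3w_i/p_i.\tag{3}
$$

For a set $U$ of nodes, write $V(U)=\sum_{i\in U}v_i$. Define

$$
V_k=V(\mathcal N_k),\qquad u_i=v_i/V_{k(i)},\qquad \Lambda=\sum_kV_k^2 .
$$

We call $u_i$ the *share* of node $i$.

Let $q_i(n)$ be the expected number of deliveries of node $i$ in the first $n$ slots, divided by $n$. Define

$$
L^\pi=\limsup_{n\to\infty}\sum_i\frac{w_i}{2(q_i(n)+1/n)},\qquad L_B=\inf_\pi L^\pi .
$$

Up to normalization and an additive half slot, $L_B$ is the throughput bound of [1]. We need the following form of the standard argument behind it.

**Lemma 1.** Suppose the nodes of $U$ complete $an$ transmissions in expectation in the first $n$ slots. Then

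$$
\frac1n\sum_{t=1}^n\sum_{i\in U}w_i\mathbb E[A_i(t)]\ \ge\ \sum_{i\in U}\frac{w_i}{2(q_i(n)+1/n)}\ \ge\ \frac{V(U)^2}{2(1+\varepsilon)^3\big(a+N/(p_0n)\big)}.
$$

In particular, $\Lambda\le4L_B\le4J^*$.

*Proof.* If node $i$ has $m$ deliveries, the times $1,\dots,n$ split into at most $m+1$ runs. In each run the age starts at 1 or more and grows by one per slot. Hence $\sum_tA_i(t)\ge n^2/(2(m+1))$, and Jensen's inequality gives the first bound.

If node $i$ completes $a_in$ transmissions in expectation, then $q_i(n)=p_ia_i$. The second bound follows from (3) and the Cauchy–Schwarz inequality. For the last claim, take $U=\mathcal N_k$, where $a\le1$, and sum over $k$. ∎

Additive errors of order $\varepsilon\Lambda$ are therefore relative errors of order $\varepsilon$.

## IV. A Near-Optimal Policy

**Theorem 1.** Let Assumption 1 hold and let $\varepsilon,\gamma\in(0,1]$. In either model, one can compute a randomized policy $\pi$ and a number $\bar J$ such that

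$$
J^\pi\le\bar J\le(1+\varepsilon)J^*_\gamma .
$$

The computation takes $f(\varepsilon,\gamma)N\log N$ operations, where $f$ does not depend on $N$, $K$ or the weights. The policy divides the APs into clusters of $O(\varepsilon^{-2d}\gamma^{-d/(\alpha-d)})$ APs each. All clusters share a slot clock, and they act as follows.

1. In the asynchronous model, each cluster uses only its own ACKs and random bits.
2. In the frame model, each cluster also uses the ACKs of one fixed set of at most $f(\varepsilon,\gamma)$ APs. If all $p_i=1$, these are not needed.

The policy is computed centrally and offline, so the locality statements concern its execution. In the frame model, our bound on $f$ is a tower of exponentials whose height is polynomial in $1/\varepsilon$. The theorem determines what is achievable, but the algorithm is not practical.

The proof reserves a small fraction of time for a simple rule that keeps every age under control. This allows us to cut the problem into pieces of bounded size in both space and time. We then remove the coupling caused by the common frame length. We keep $\varepsilon\le1/4$ and rescale it at the end.

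### A. Node Types and Reserved Windows

**Lemma 2.** There are an integer $\rho=O(\gamma^{-1/(\alpha-d)})$, a constant $C=C(\varepsilon,\gamma)$, a partition of each $\mathcal N_k$ into $C$ possibly empty *types*, and rates $\hat r_i(S)$ with the following properties.

1. Nodes of one type have the same $\hat p_i$.
2. The rate $\hat r_i(S)$ depends only on the types active at APs within distance $\rho$ of AP $k(i)$. It does not decrease when other nodes leave $S$.
3. $\min\{1,r_i(S)/(1+\gamma)\}\le\hat r_i(S)\le r_i(S)$.

*Proof.* See Appendix A. ∎

Call a transmission *$\hat r$-valid* if it is valid under these rates. By property 3, margin $\gamma$ implies $\hat r$-validity, and $\hat r$-validity implies validity. Every transmission of length $D$ is $\hat r$-valid.

The next lemma bounds the cost of pausing a policy $\pi$. For integers $h,m\ge1$, choose $o$ uniformly from $\{0,\dots,h-1\}$, independently of the run of $\pi$. Insert $m$ slots after every slot $t\equiv o\pmod h$. Let $\varphi(t)$ be the new index of slot $t$.

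**Lemma 3.** Suppose that $\pi'$ reproduces every transmission of $\pi$ with the same node and ACK. Suppose also that a transmission in slots $s,\dots,e-1$ is reproduced by one that starts in slot $\varphi(s)$ and ends before slot $\varphi(e)$. Then

$$
J^{\pi'}\le\Big(1+\frac{m+m^2}{h}\Big)J^\pi .
$$

Let $Q=2D+\lceil6D^2/\varepsilon\rceil$. The last $D$ slots of each block of $Q$ slots form a *window*.

**Lemma 4.** There is an $\hat r$-valid policy $\pi_0$ that is idle during all windows and has $J^{\pi_0}\le(1+\varepsilon)^2J^*_\gamma$. In the frame model, none of its frames crosses a window boundary.

*Proof of Lemmas 3 and 4.* See Appendix B. ∎

### B. The Fallback Rule

In each window, each AP may run one transmission of length $D$. In the frame model the window is one frame. Independently for every AP and window:

- With probability $1/2$, the AP draws a node according to the shares $u_i$ and serves it.
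- Otherwise, it draws one of its $C$ types uniformly and offers the transmission to that type's *dispatcher*, defined in Section IV-E.

Each dispatcher thus receives offers from the windows at rate $\eta=1/(2CQ)$ per slot.

**Lemma 5.** Whatever is scheduled outside the windows, every $i\in\mathcal N_k$ and every $t$ satisfy

$$
w_i\mathbb E[A_i(t)]\le4Qu_iV_k^2,\qquad w_i\mathbb E[A_i(t)^2]\le32Q^2V_k^2/p_0 .
$$

*Proof.* In each window, the first branch delivers an update of node $i$ with probability $p_iu_i/2$, independently. So $A_i(t)$ is stochastically dominated by $2QY$, where $Y\ge1$ is geometric with that parameter. We have $\mathbb E[Y]=2/(p_iu_i)$ and $\mathbb E[Y^2]\le8/(p_iu_i)^2$. Now use $w_i\le p_iu_i^2V_k^2$. ∎

Give node $i$ the *mass* $u_iV_{k(i)}^2$, so that the total mass is $\Lambda$. We set aside up to three sets of nodes, which will be served by the fallback rule alone.

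Let $R=\lceil dQ/\varepsilon\rceil$. Each step below lists candidate sets indexed by $r=0,\dots,R-1$, with each node in at most $d$ of them. We set aside the candidate of least mass. Its mass is at most $\varepsilon\Lambda/Q$, so by Lemma 5 it costs at most $4\varepsilon\Lambda$.

**Step 1: a gap in space.** Candidate $r$ contains the nodes of all APs that have a coordinate $y$ with $\lfloor y/\rho\rfloor\equiv r\pmod R$. The other APs lie in cubes of side less than $R\rho$, and APs in different cubes are more than $\rho$ apart. The APs of one cube form a *cluster*. A cluster has at most $n_0=O((R\rho)^d)$ APs, which is the bound in Theorem 1. APs that are set aside act individually.

**Step 2: a gap in the shares.** Let $M=\lceil1/(\varepsilon\eta)\rceil$. Let $T(\theta)$ be the least multiple of $Q$ that is at least $Q^2/(p_0\theta\varepsilon^2)$. Define

$$
\theta_0=1,\qquad\theta_{r+1}=\frac{\varepsilon^2\eta}{M\,T(\theta_r)}<\theta_r .
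$$

Candidate $r$ contains the nodes with $\theta_{r+1}<u_i\le\theta_r$. For the chosen $r$, write $\theta=\theta_r$, $\theta'=\theta_{r+1}$, $T=T(\theta)$ and $P=MT$.

**Step 3: a gap in cluster mass (frame model only).** Rank the clusters $j$ in decreasing order of $\Lambda_j=\sum_{k\in j}V_k^2$. Put $\beta=T+\eta^{-2}$ and

$$
\Sigma(\ell)=\big[(D+1)(2C+2/\theta+1)^{n_0\ell}\big]^{T2^{n_0\ell T}},
$$

$$
\ell_0=0,\qquad \ell_{r+1}=\ell_r+\big\lceil2T^2\beta^2\varepsilon^{-2}\ln\Sigma(\ell_r)\big\rceil.\tag{4}
$$

Candidate $r$ contains the nodes of the clusters with rank in $(\ell_r,\ell_{r+1}]$. For the chosen $r$, write $\ell=\ell_r$ and $\ell'=\ell_{r+1}$. Clusters of rank at most $\ell$ are *leaders*, and those of rank above $\ell'$ are *followers*. In the asynchronous model, every cluster is a follower.

A node that has not been set aside is *heavy* if $u_i>\theta$ and *light* if $u_i\le\theta'$. Each AP has at most $1/\theta$ heavy nodes. Let $\mathcal L_{kc}$ be the set of light nodes of type $c$ at AP $k$.

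### C. A Finite-Horizon Problem

Divide time into *episodes* of $T$ slots. A *plan* is a causal rule that schedules $\hat r$-valid transmissions for the leaders and followers during one episode, outside the windows. Each transmission is labeled by a heavy node or by a type, and the labels determine all rates $\hat r$. A plan observes only the ACKs of heavy nodes in the current episode.

For a heavy node $i$, let $\tilde A_i(t)$ be its age $t$ slots into the episode, starting from age zero and counting only the plan's deliveries. A plan determines a vector $x$ with entries

$$
x_i=\frac1T\sum_{t=1}^T\mathbb E[\tilde A_i(t)],\qquad x_{kc}=\frac1T\,\mathbb E[\text{number of transmissions labeled }c\text{ at AP }k].
$$

We evaluate it by the convex function

$$
\Phi(x)=\sum_{i\text{ heavy}}w_ix_i+\sum_{k,c}\frac{V(\mathcal L_{kc})^2}{2(x_{kc}+\eta)}.
$$

**Lemma 6.** Some randomized plan has $\Phi(x)\le(1+\varepsilon)^4J^{\pi_0}$.

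*Proof.* Choose a multiple $n$ of $T$ so large that $N/(p_0n)\le\eta$ and the average cost of $\pi_0$ up to time $n$ is at most $(1+\varepsilon)J^{\pi_0}$.

The plan picks one of the first $n/T$ episodes uniformly and simulates $\pi_0$ up to its start. It then follows $\pi_0$, replacing light nodes by their types and omitting the nodes set aside. It gives $\pi_0$ the true ACKs of heavy nodes and simulated ACKs for all other nodes. The simulated run has exactly the law of $\pi_0$.

Omissions preserve $\hat r$-validity. No transmission crosses an episode boundary, because episodes end with a window. Hence $\tilde A_i$ is at most the simulated age, and $x_{kc}$ is the transmission rate of $\mathcal L_{kc}$ under $\pi_0$ up to time $n$. Apply Lemma 1 to each $\mathcal L_{kc}$ and add the heavy terms. ∎

### D. Decentralizing the Frame Length

The plan of Lemma 6 uses ACKs from the whole network. With frames, the clusters cannot each simulate it separately, because they would then disagree on the frame length.

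Each slot of a plan has three stages.

1. A *common decision* fixes the length of the frame that starts in this slot, if one does. It is legal if the frame has length at most $D$ and avoids the windows. There is no common decision in the asynchronous model.
2. Each cluster makes a *local decision*, choosing its active labels and the transmissions that end. It is legal if the cluster's schedule can still be completed to an $\hat r$-valid one that respects the windows and frames.
3. The clusters receive independent ACKs.

The *history* of a cluster lists the common decisions and its own decisions and ACKs. Since clusters are more than $\rho$ apart, legality of a local decision depends only on this history and the current common decision. A legal local decision always exists after a legal history. In particular, a cluster may stay silent in any new frame.

A *script* gives legal common decisions and leader decisions as deterministic functions of the leaders' past ACKs. A follower's *response* to a script gives its legal decisions as deterministic functions of the leaders' past ACKs and its own. A *leader plan* consists of a script and one response for each follower.

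ACKs can be recorded with one bit per AP and slot, and an AP has at most $2C+2/\theta+1$ decisions per slot. So in the frame model there are at most $\Sigma=\Sigma(\ell)$ scripts, either for a whole episode or for the rest of one. In the asynchronous model there is only the empty script, and we put $\Sigma=1$.

**Lemma 7.** Let $\psi_j$ be a real cost determined by the final history of cluster $j$, with $|\psi_j|\le b_j$ for every follower. For every randomized plan, there is a leader plan whose value of $\mathbb E\sum_j\psi_j$ is larger by at most $T\delta$, where

$$
\delta=\Big(2\ln\Sigma\sum_{j\text{ follower}}b_j^2\Big)^{1/2}.
$$

*Proof.* Let $H$ be a legal joint history of $t$ slots, and let $\sigma$ be a script for the remaining slots. Let $F^\sigma_{\rm lead}(H)$ be the leaders' expected total cost. Let $F_j^\sigma(H)$ be the least expected cost of follower $j$ over its responses to $\sigma$. This quantity does not depend on the decisions or ACKs of any other follower. Define

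$$
F_t(H)=\min_\sigma\Big[F^\sigma_{\rm lead}(H)+\sum_{j\text{ follower}}F_j^\sigma(H)\Big].
$$

Then $F_0$ is the least expected cost of a leader plan, and $F_T=\sum_j\psi_j$. It suffices to show that, for any legal decisions in the next slot,

$$
\mathbb E[F_{t+1}\mid H,\text{ these decisions}]\ge F_t(H)-\delta.\tag{5}
$$

Summing (5) along the given randomized plan then proves the lemma.

Fix $H$ and the decisions, and condition on the leaders' new ACKs $z$. The set of scripts for the remaining slots is now fixed. We can write $F_{t+1}=\min_\sigma Y_\sigma$, where $Y_\sigma$ is a constant plus a sum of independent terms. The term of follower $j$ depends only on its new ACKs and lies in $[-b_j,b_j]$.

Hoeffding's lemma and Jensen's inequality give, for every $s>0$,

$$
\mathbb E\Big[\max_\sigma\big(\mathbb E[Y_\sigma\mid z]-Y_\sigma\big)\,\Big|\,z\Big]\le\frac{\ln\Sigma}{s}+\frac s2\sum_{j\text{ follower}}b_j^2 .
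$$

The infimum of the right side is $\delta$. Hence, if $\sigma_z$ minimizes $\mathbb E[Y_\sigma\mid z]$,

$$
\mathbb E[F_{t+1}\mid z]\ge\mathbb E[Y_{\sigma_z}\mid z]-\delta.
$$

Consider the script that makes the given common and leader decisions, observes $z$, and continues with $\sigma_z$. Let each follower make its given decision and then respond optimally to $\sigma_z$. These rules are admissible in the definition of $F_t(H)$, because $H$ is fixed and $\sigma_z$ does not depend on the followers' new ACKs. Their expected cost is $\mathbb E[Y_{\sigma_z}]$, which is therefore at least $F_t(H)$. Averaging over $z$ gives (5). ∎

**Lemma 8.** For every randomized plan with vector $x$, there are $M$ leader plans whose average vector $\bar x$ satisfies

$$
\Phi(\bar x)\le(1+\varepsilon)\big(\Phi(x)+\varepsilon\Lambda\big).
$$

*Proof.* See Appendix C. ∎

### E. The Policy

**Algorithm 1: Computing the policy**

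1. Compute the shares and types, and carry out Steps 1–3.
2. Enumerate all $M$-tuples of scripts.
3. For each tuple, let each follower separately enumerate its $M$-tuples of responses. It keeps one that minimizes its own terms of $\Phi(\bar x)$.
4. Output the $M$ leader plans with the least total $\Phi(\bar x)$.

The policy repeats a *cycle* of $P=MT$ slots, in which it runs these $M$ plans in order. It uses the fallback rule in the windows. A transmission labeled by a type is offered to that type's dispatcher.

The dispatcher of $\mathcal L_{kc}$ splits its nodes into *groups* of equal $v_i$. Each group has a cyclic order and a pointer, whose initial position is uniform. On each offer, the dispatcher picks a group $U$ with probability $V(U)/V(\mathcal L_{kc})$, and the node $i$ at that group's pointer transmits. A delivery is *counted* with probability $\hat p_i/p_i$, and the pointer advances after each counted delivery. A dispatcher without nodes stays silent.

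**Lemma 9.** This policy is valid, and $J^\pi\le\bar J:=(1+\varepsilon)\Phi(\bar x)+31\varepsilon\Lambda$.

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* Once the scripts are fixed, each follower's terms of $\Phi(\bar x)$ depend only on its own responses. So Algorithm 1 minimizes $\Phi(\bar x)$ over all $M$-tuples of leader plans. Lemmas 4, 6, 8 and 9 give

$$
J^\pi\le\bar J\le(1+\varepsilon)^2\big((1+\varepsilon)^6J^*_\gamma+\varepsilon\Lambda\big)+31\varepsilon\Lambda .
$$

By Lemma 1, this is $(1+O(\varepsilon))J^*_\gamma$. Rescaling $\varepsilon$ gives the stated ratio.

Sorting the APs by grid cell finds the neighbors and clusters. Only a bounded number of gains per node is needed. The numbers of scripts, responses and relevant ACK sequences are bounded in terms of $\varepsilon$ and $\gamma$. So each cluster takes a bounded number of operations, and the total is $f(\varepsilon,\gamma)N\log N$.

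The fallback rule and the dispatchers are local to an AP. A response uses only the ACKs of its own cluster and of at most $n_0\ell$ leader APs. There are no leaders in the asynchronous model. If all $p_i=1$, the leaders' ACKs are known in advance. ∎

## V. Scheduling Without a Margin

**Theorem 2.** Let Assumption 1 hold and fix $\varepsilon>0$. In either model, one can compute in $O(N\log N)$ operations a policy $\pi$ and a number $\bar J$ such that

$$
J^\pi\le\bar J\le(1+\varepsilon)\Big(1+\frac2{\tau_{\min}}\Big)J^* .
$$

*Proof.* Take any policy and insert slots as in Lemma 3, with $h=\tau_{\min}$ and $m=1$. Each inserted slot repeats the active set of the preceding slot, prolonging its transmissions and its frame. Every transmission lasts at least $h$ slots, so it gains at least one slot. By (2), the new policy has margin $\gamma=1/D$. Lemma 3 gives $J^*_\gamma\le(1+2/h)J^*$, and Theorem 1 applies. ∎

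For frames, a loss of order $1/\tau_{\min}$ cannot be avoided.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. For every fixed integer $h\ge1$, it is NP-hard to approximate $J^*$ in the frame model within a factor $1+c_0/h$ on instances with $\tau_{\min}=h$. This holds for four APs in the plane, pure path loss with $\alpha=4$, nearest-AP association, unit weights and reliable channels. The instances satisfy Assumption 1 with constants that depend only on $h$.

*Proof.* See Appendix E. ∎

In particular, the margin in Theorem 1 cannot be removed for frames unless P = NP.

The simulations in [1] show AoI close to the throughput bound. Our construction proves that this bound is nearly tight when cells are sufficiently crowded and slots are short, uniformly in the number of APs.

**Corollary 1.** Let Assumption 1 hold. For every $\varepsilon>0$ there is a $\theta^*>0$ with the following property. If $\sqrt{w_i}\le\theta^*\sum_{j\in\mathcal N_{k(i)}}\sqrt{w_j}$ for all $i$, then in either model

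$$
L_B\le J^*\le(1+\varepsilon)(1+1/\tau_{\min})L_B .
$$

*Proof.* Take $\gamma=1/D$. By (3), a small enough $\theta^*$ makes every share at most $\theta_1$. We can then choose $r=0$ in Step 2, and there are no heavy nodes.

Start from a policy with $L^\pi\le(1+\varepsilon)L_B$. The insertions in Theorem 2 and Lemma 4 keep every delivery. They dilate time by factors $1+1/\tau_{\min}$ and at most $1+\varepsilon$. They therefore give a policy $\pi_0$ with $L^{\pi_0}\le(1+\varepsilon)^2(1+1/\tau_{\min})L_B$.

Without heavy nodes, the proof of Lemma 6 needs only the second inequality of Lemma 1, and it gives $\Phi(x)\le(1+\varepsilon)^4L^{\pi_0}$. Apply Lemmas 8 and 9, use $\Lambda\le4L_B$, and rescale $\varepsilon$. ∎

## VI. Conclusion

In a WLAN that satisfies Assumption 1, an arbitrarily small rate margin makes the optimal AoI approximable to any accuracy, however many APs and nodes there are. Near-optimal control needs feedback only from bounded clusters, plus a bounded set of leaders when frames are synchronized. Without a margin, rounding to whole slots forces a loss of order $1/\tau_{\min}$ on efficient frame scheduling, unless P = NP.

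Open questions include a practical dependence on $\varepsilon$, a matching hardness result for asynchronous transmissions, and extensions to preemption and time-varying gains.

## Appendix A: Proof of Lemma 2

Put $\xi=\gamma/5$. Choose $\rho$ so that APs beyond distance $\rho$ contribute interference at most $\xi$. Let $n_\rho$ bound the number of APs within distance $\rho$.

In (1), delete the far interference and replace the noise term 1 by $1+\xi$. Round the remaining cross gains up to multiples of $\xi/n_\rho$. The denominator does not decrease, and it grows by a factor of at most $1+2\xi$.

Cap each node's own gain at a constant power of $1+\xi$, chosen so large that a capped node has rate at least 1 under every active set. Round the other own gains down to powers of $1+\xi$. Let $\hat r$ be the resulting rates.

A node's type consists of its rounded gains and $\hat p_i$. By Assumption 1, there are boundedly many types at each AP. Properties 1 and 2 and the bound $\hat r\le r$ follow from the construction.

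For an uncapped node, the SINR falls by a factor of at most $(1+\xi)(1+2\xi)\le1+\gamma$. By concavity of $\log(1+s)$, its rate falls by at most the same factor. ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Lemma 3.* Fix the run of $\pi$ and write $A=A_i(t)$. The age under $\pi'$ at time $\varphi(t)$ is at most

$$
\varphi(t)-\varphi(t-A)=A+m\,\big|\{s:t-A\le s<t,\ s\equiv o\}\big| .
$$

Its mean over $o$ is $(1+m/h)A$. With probability $1/h$ we have $t\equiv o$. In that case the displayed count is at most $A/h$, so the age in each of the $m$ inserted slots is at most $(1+m/h)A+m$.

Slot $t$ and the slots inserted after it therefore contribute at most $(1+m/h)^2A+m^2/h$ in expectation. Since $\varphi(n)=(1+m/h)n+O(m)$,

$$
J^{\pi'}\le(1+m/h)J^\pi+(m^2/h)\sum_iw_i .
$$

Finally, $\sum_iw_i\le J^\pi$, because all ages are at least 1 after time zero. ∎

*Lemma 4.* Take a policy $\pi$ with margin $\gamma$ and cost at most $(1+\varepsilon)J^*_\gamma$. It is $\hat r$-valid. Insert pauses with $m=2D$ and $h=Q-2D$.

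A transmission that is unfinished when a pause begins continues until it has lasted $D$ slots. It is then $\hat r$-valid whatever the interference, and it ends in the first half of the pause. Its node is silent in the remaining slots that $\pi$ assigns to that transmission. Its ACK is withheld from $\pi$ until it is due. Every other transmission keeps its length and sees no more interference than before.

In the frame model, it is known at the start of a frame whether a pause will interrupt it. Such a frame is given length $D$. All unused slots become idle frames of length one.

Since $m+m^2\le6D^2\le\varepsilon h$, Lemma 3 bounds the increase in cost by a factor $1+\varepsilon$.

Now delay the start by fewer than $Q$ slots, so that the second halves of the pauses are the windows. Apart from a shift in time, this changes a node's age only before its first delivery, and by less than $Q$. That delivery occurs almost surely, because the cost is finite. So the bound on the long-run cost is unaffected. ∎

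## Appendix C: Proof of Lemma 8

There are finitely many leader plans. Let $x^\circ$ minimize $\Phi$ over the convex hull of their vectors, and let $\nabla=\nabla\Phi(x^\circ)$.

For any plan with vector $x'$, the definition of the vector gives $\nabla\cdot x'=\mathbb E\sum_j\psi_j$, where $\psi_j$ depends only on the history of cluster $j$. We have $\tilde A_i\le T$ and $w_i\le v_i^2$, and each AP makes at most $T$ transmissions. Therefore

$$
|\psi_j|\le\sum_{k\in j}\Big(T\sum_{i\in\mathcal N_k}v_i^2+\sum_c\frac{V(\mathcal L_{kc})^2}{2\eta^2}\Big)\le\beta\Lambda_j .
$$

Apply Lemma 7 with $b_j=\beta\Lambda_j$. In the asynchronous model, $\delta=0$. In the frame model, every follower has $\Lambda_j\le\Lambda/\ell'$, so (4) gives

$$
T\delta\le T\beta\Lambda\sqrt{2\ln\Sigma(\ell)/\ell'}\le\varepsilon\Lambda .
$$

By first-order optimality, $x^\circ$ minimizes $\nabla\cdot x'$ over the convex hull. Hence $\nabla\cdot x^\circ\le\nabla\cdot x+\varepsilon\Lambda$. Convexity now gives

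$$
\Phi(x^\circ)\le\Phi(x)+\nabla\cdot(x^\circ-x)\le\Phi(x)+\varepsilon\Lambda .
$$

Draw $M$ leader plans independently from a mixture with mean vector $x^\circ$, and let $\bar x$ be their average. The heavy terms of $\Phi$ are linear, so they keep their values in expectation.

For a light term, put $Z=\bar x_{kc}+\eta\ge\eta$ and $\mu=\mathbb E[Z]$. Each sampled entry lies in $[0,1]$, so $\operatorname{Var}Z\le\mu/M$. Taking expectations in the identity

$$
\frac1Z=\frac1\mu-\frac{Z-\mu}{\mu^2}+\frac{(Z-\mu)^2}{\mu^2Z}
$$

gives $\mathbb E[1/Z]\le(1+1/(M\eta))/\mu\le(1+\varepsilon)/\mu$. Thus $\mathbb E[\Phi(\bar x)]\le(1+\varepsilon)\Phi(x^\circ)$, and some draw satisfies this bound. ∎

## Appendix D: Proof of Lemma 9

Replacing a type label by a node of that type leaves the rates $\hat r$ unchanged, and silence can only raise them. So all planned transmissions are valid. Transmissions in the windows have length $D$ and are valid too. We bound the cost of three classes of nodes.

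*Nodes set aside.* The three steps of Section IV-B cost at most $12\varepsilon\Lambda$ in total.

*Heavy nodes.* Consider an episode that starts at time $t_0$. Let $Y$ be the number of times $t\in\{1,\dots,T\}$ by which the plan has not yet delivered an update of node $i$. At these times $A_i(t_0+t)\le\tilde A_i(t)+A_i(t_0)$. At the other times $A_i(t_0+t)\le\tilde A_i(t)$.

We also have $\sum_t\tilde A_i(t)\ge Y^2/2$ and $A_i(t_0)Y\le\varepsilon Y^2/2+A_i(t_0)^2/(2\varepsilon)$. Hence

$$
\sum_{t=1}^TA_i(t_0+t)\le(1+\varepsilon)\sum_{t=1}^T\tilde A_i(t)+\frac{A_i(t_0)^2}{2\varepsilon}.
$$

By Lemma 5 and the choice of $T$, the long-run cost of a heavy node $i\in\mathcal N_k$ is at most

$$
(1+\varepsilon)w_i\bar x_i+\frac{16Q^2V_k^2}{p_0\varepsilon T}\le(1+\varepsilon)w_i\bar x_i+16\varepsilon\theta V_k^2 .
$$

Each AP has at most $1/\theta$ heavy nodes, so the error terms sum to at most $16\varepsilon\Lambda$.

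*Light nodes.* Fix a nonempty set $\mathcal L_{kc}$. Write $V=V(\mathcal L_{kc})$ and $a=\bar x_{kc}+\eta$, and let $\hat p$ be the common value of $\hat p_i$. Consider a group of $m$ nodes with $v_i=v$.

The plans restart in each episode and ignore the ACKs of light nodes. So the numbers of offers in different cycles are i.i.d. with mean $aP$. A transmission by the group produces a counted delivery with conditional probability $\hat p$, whichever node sends it. The group's numbers of counted deliveries per cycle are therefore i.i.d. and independent of the initial pointer. They are at most $P$ and have mean

$$
\mu=aP\hat p\,mv/V.
$$

Fix a node of the group and a cycle. At the start of the cycle, the node's last counted delivery is the $\kappa$-th most recent one of the group. Because the initial pointer is uniform, $\kappa$ is uniform on $\{1,\dots,m\}$ and independent of the counts. Here we extend the counts by fictitious i.i.d. cycles before time zero, which can only overestimate the age.

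Let $\nu$ be the number of preceding cycles needed to accumulate $\kappa$ counted deliveries. Their total is at most $\kappa-1+P$, so Wald's identity gives $\mu\,\mathbb E[\nu]\le m/2+P$. The node's age during the current cycle is at most $P(\nu+1)$.

Since $w_i\le\hat pv^2$, the cost of the group is at most

$$
m\hat pv^2\Big(P+\frac{(m/2+P)V}{a\hat p\,mv}\Big)\le\frac{mvV}{2a}+Pmv^2+\frac{PvV}{a}.
$$

The values $v$ of different groups are distinct powers of $1+\varepsilon$, each at most $\theta'V_k$. Their sum is therefore at most $2\theta'V_k/\varepsilon$. Sum over the groups, and use $a\ge\eta$ and $\theta'=\varepsilon^2\eta/P$. The cost of $\mathcal L_{kc}$ is at most

$$
\frac{V^2}{2a}+P\theta'V_kV\Big(1+\frac2{\varepsilon\eta}\Big)\le\frac{V^2}{2a}+3\varepsilon V_kV .
$$

The first term is the corresponding term of $\Phi(\bar x)$. The second terms sum to at most $3\varepsilon\Lambda$. Adding the three classes proves the lemma. ∎

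## Appendix E: Proof of Theorem 3

We use the following theorem of Petrank [11]. An instance of bounded three-dimensional matching is a set of $n$ triples in $\{1,\dots,q\}^3$, in which each element of each coordinate occurs in one, two or three triples. There is an absolute $\delta_0>0$ such that it is NP-hard to distinguish these two cases:

- **Yes:** there are $q$ pairwise disjoint triples.
- **No:** there are at most $(1-\delta_0)q$ pairwise disjoint triples.

Note that $q\le n\le3q$. By taking disjoint copies, we may assume that $n$ is large in terms of $h$.

*From triples to numbers.* We use a variant of the encoding in [12]. A gap version of that encoding appears in [13]. Let $\omega=q+1$. For each element, create one item per occurrence. Give one of these items the flag $e=1$ and the others $e=0$. Also create one item per triple. The items form four classes of size $n$, with the following values.

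| Class | Item | Value |
|---|---|---|
| 1 | element $a_1$ of coordinate 1 | $a_1+e\omega^3$ |
| 2 | element $a_2$ of coordinate 2 | $a_2\omega+e\omega^4$ |
| 3 | element $a_3$ of coordinate 3 | $a_3\omega^2-e(\omega^3+\omega^4)$ |
| 4 | triple $(a_1,a_2,a_3)$ | $-(a_1+a_2\omega+a_3\omega^2)$ |

Call a quadruple with one item from each class *balanced* if its values sum to zero. In the sum for any quadruple, the coefficient of each power of $\omega$ has absolute value less than $\omega$. So a quadruple is balanced exactly when it consists of a triple and its three elements, with equal flags.

In the Yes case, give the items with flag 1 to the matched triples and the other items to the other triples. This partitions the items into $n$ balanced quadruples.

In the No case, a disjoint family of balanced quadruples has at most $(1-\delta_0)q$ members with flag 1 and at most $n-q$ members with flag 0. Its size is at most $(1-\delta_1)n$, where $\delta_1=\delta_0/3$.

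*From numbers to positions.* Let $\lambda=1/h$, and let each gain be the distance to the power $-4$. Place APs 1 to 4 at $(0,0)$, $(4h,0)$, $(0,4h)$ and $(4h,4h)$. Give them the base points

$$
(0,-z),\quad(4h,-z),\quad(0,4h+z'),\quad(4h,4h+z'),\qquad z'=\big(1+\tfrac1{2h}\big)^{-1/4}.
$$

With a transmitter at each base point, the interference at any AP is at most $3(4h)^{-4}<1/(4h)$. By continuity and symmetry, some $z\in(z',1)$ makes the SINR exactly 1 at APs 1 and 2. At APs 3 and 4 the SINR exceeds 1, and all four SNRs exceed 1.

These strict inequalities persist for transmitters close enough to the base points. Moreover, every SINR under every active set then lies strictly between $1/(1+1/(4h))$ and $1+1/h$. We have $\log_2(1+s)\ge s$ on $[0,1]$ and $\log_2(2+1/h)<1+1/h$. It follows that $\tau_i(S)\in\{h,h+1\}$, with value $h$ exactly when the SINR is at least 1. In particular, $\tau_{\min}=h$.

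Put $\zeta=n^{-5}$. For each item of class $k$ and value $s$, place a node of AP $k$ near its base point. Choose its position so that its gains at APs 1 and 2 differ from those of the base point as follows.

| Class | Change at AP 1 | Change at AP 2 |
|---|---|---|
| 1 | $-\zeta(s-\frac12)$ | $-\zeta s$ |
| 2 | $\zeta s$ | $\zeta(s+\frac12)$ |
| 3 and 4 | $\zeta s$ | $-\zeta s$ |

The changes are $O(1/n)$, and no base point lies on the line through APs 1 and 2. So the position exists, as an intersection of two circles. Rounding its coordinates to $O(\log n)$ bits changes each gain by less than $\zeta/10$. The construction takes polynomial time, and each node is nearest to its own AP.

Suppose four nodes with total value $s$ are active. Before rounding, signal minus noise and interference equals $\zeta(\frac12-s)$ at AP 1 and $\zeta(\frac12+s)$ at AP 2. Since $s$ is an integer, rounding changes neither sign. Hence four nodes fit in a frame of length $h$ exactly when their items are balanced.

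*The gap in AoI.* In the Yes case, serve the $n$ balanced quadruples in round robin. Each node has average age $h+(nh-1)/2$, so

$$
J^*\le2hn(n+2).
$$

In the No case, fix any sample path and a time $t$ by which at least $n$ nonempty frames have ended. Number the last $n$ of them backwards by $b=1,\dots,n$, and let $\Delta_b\ge h$ be their lengths. Let $U_b$ be the number of nodes that appear in none of the frames $1,\dots,b-1$. Then

$$
\sum_iA_i(t)\ge\sum_{b=1}^n\Delta_bU_b,\qquad U_b\ge4(n-b+1).
$$

These bounds alone give the baseline $2hn(n+1)$.

Call frame $b$ *good* if it has length $h$ and contains four nodes that appear in no more recent frame. Good frames are disjoint balanced quadruples. So at least $\delta_1n$ frames are not good.

A frame $b$ that is not good has length at least $h+1$, or it raises the bound on each of $U_{b+1},\dots,U_n$ by one. In either case it adds at least $n-b$ to the baseline, and these additions accumulate over the frames. Therefore

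$$
\sum_iA_i(t)\ge2hn(n+1)+\binom{\lceil\delta_1n\rceil}{2}.
$$

If fewer than $n$ nonempty frames have ended by time $t$, some node has age $t$. So this inequality holds on every sample path for all large $t$, and it bounds $J^*$ from below.

The ratio of the No bound to the Yes bound tends to $1+\delta_1^2/(4h)$ as $n\to\infty$. The theorem follows with $c_0=\delta_1^2/8$. ∎
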